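\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bj}{\boldsymbol{j}}

\title{Optimal interpolet compression of kernel matrices\\
with a single cut-off radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Harbrecht and Rosi that kernel
matrices on $N$ dyadic points of $[0,1]$ can be compressed by interpolets
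to $\mathcal{O}(N)$ coefficients without lowering the rate of convergence.
The kernel has to generate the Sobolev space $H^s$ and to obey the standard
derivative bounds off the diagonal, and the interpolets need more than $2s$
vanishing moments. We use one cut-off radius instead of two, and the analysis
reduces to showing that the compression error lies below the smallest
eigenvalue of the kernel matrix. This also yields diagonal preconditioning
for sufficiently regular interpolets, the doubled rate for data in the range
of the integral operator, and the sparse grid estimate on $[0,1]^n$. The
original rule with two radii is covered if its parameter $d'$ exceeds an
explicit bound. Below this bound, we show that its error estimate fails for
rough Mat\'ern kernels and piecewise linear interpolets.
\end{abstract}

\section{Introduction}
Kernel interpolation is a standard way of building surrogate models from
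point data, see \cite{Wendland}. Its cost is dominated by a linear system
whose matrix is dense and ill conditioned. Wavelets address both
difficulties: vanishing moments make most matrix coefficients small
\cite{BCR}, and norm equivalences provide diagonal preconditioners \cite{DK}.
For boundary integral equations, linear complexity is reached by means of
Schneider's second compression \cite{Schneider}, analyzed in full by Dahmen,
Harbrecht, and Schneider \cite{DHS}. For kernel matrices, samplets lead to
$\mathcal{O}(N\log N)$ coefficients at a fixed accuracy \cite{HM}, and the
resulting consistency error is studied in \cite{AKMW}.

Harbrecht and Rosi \cite{HR} recently transferred the scheme of \cite{DHS}
to interpolets on a dyadic grid of mesh size $h=2^{-J}$. They consider
standard kernels that generate $H^s([0,1])$ and interpolets with $m>2s$
vanishing moments. Their main result is that $\mathcal{O}(N)$ coefficients
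suffice to retain the $L^2$-error $\mathcal{O}(h^t)$, $s\le t\le 2s$, of the
exact interpolant, where $t>s$ requires the usual doubling condition on the
data. The proof uses two decay estimates and two cut-off radii, and it refers
to \cite{DHS} for the number of coefficients and for three blockwise error
bounds. It continues with a consistency estimate in a scale of negative
Sobolev norms, Strang's lemma, two duality arguments, and interpolation.

In this article, we prove the result directly, starting from two
observations. First, the primal wavelets are finite combinations of Dirac
distributions, so that one radius is enough. We discard the coefficient of
two wavelets of levels $j$ and $j'$ if their \emph{finite} supports satisfy
\begin{equation}\label{eq:intro}
  \dist(\supp\psi_\lambda,\supp\psi_{\lambda'})>a\,h\,2^{\theta(2J-j-j')},
\end{equation}
with a suitable $\theta<1$. Counting the remaining coefficients then amounts
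to summing a geometric series. Second, the compression error is best measured
in the \emph{nodal} basis. There, a row sum shows that it is smaller than
half of the smallest eigenvalue of the kernel matrix, and every symmetric
perturbation of this size preserves all the above rates. We use no result of
\cite{HR} or \cite{DHS}. A wavelet norm equivalence enters the main theorem
only through the diagonal scaling, so that the error estimate holds without
any condition on the Sobolev regularity of the interpolets.

The exponent in \eqref{eq:intro} and the a-posteriori threshold are those of
\cite{DHS,HR}. The bounds for the exact interpolant rest on Schaback's
doubling argument \cite{Schaback99}, see also \cite{SK,KSW}, and contain the
classical eigenvalue bound of \cite{Schaback95}. That a small multiple of the
identity can be added to a kernel matrix without lowering the basic rate is
known from Wendland and Rieger \cite{WR}.

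One point of the statement in \cite{HR} has to be corrected. Both rules
depend on a parameter $0<d'<\mu:=m-2s$, and \eqref{eq:intro} works in this
whole range. The second radius of \cite{HR}, however, is too small if $d'$ is
small. We prove the theorem for the original rule when $d'>\mu/(2\mu+1)$, and
we give a counterexample with $m=2$ for every $d'<\mu/(2\mu+1)$. The case of
equality is not treated.

The article is organized as follows. Sections~\ref{sec:rkhs} and
\ref{sec:interpolets} collect what is needed about kernel interpolation and
interpolets. Section~\ref{sec:decay} contains the decay estimate and
Section~\ref{sec:compression} the compression. The main result,
Theorem~\ref{th:main}, is proved in Section~\ref{sec:convergence} and extended
to sparse grids in Section~\ref{sec:sparse}. Section~\ref{sec:second}, on
which nothing else depends, deals with the original rule.
Section~\ref{sec:conclusion} concludes.

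\section{Kernel interpolation}\label{sec:rkhs}
Let $\Omega=[0,1]$, and let $\kappa$ be the reproducing kernel of a Hilbert
space $\cH$ which equals $H^s=H^s(\Omega)$, $s>\frac12$, with an equivalent
norm. We put $h_j=2^{-j}$ and $X_j=h_j\mathbb{Z}\cap\Omega$, and for the
finest level $J$ we write $h=h_J$, $X=X_J$, and $N=|X|$. Constants hidden in
$\lesssim$ and $\sim$ never depend on $J$, the levels, or the data. Unless
stated otherwise, they do not depend on the parameters $a,a',a''$ introduced
below either. In the notation of \cite{HR}, $s=-q$ and $m=\widetilde d$.

The interpolant of $f\in\cH$ is
\[
  f_J=\sum_{x\in X}u_x\kappa(\cdot,x),\qquad \bK\bu=\mathbf{f},\qquad
  \bK=[\kappa(x,y)]_{x,y\in X},\quad \mathbf{f}=[f(x)]_{x\in X}.
\]
It is the $\cH$-orthogonal projection of $f$ onto the span of the
$\kappa(\cdot,x)$, $x\in X$.

We use two standard facts for $0\le\sigma\le s$. The first is the zeros lemma,
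\begin{equation}\label{eq:zeros}
  \|v\|_{H^\sigma}\lesssim h^{s-\sigma}\|v\|_{H^s}
  \quad\text{if $v\in H^s$ vanishes on $X$},
\end{equation}
see \cite{NWW,ALT} for $\sigma=0$. For the second, fix
$\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\varphi(0)=1$. Then the
function $b=\sum_{x\in X}u_x\varphi((\cdot-x)/h)$ satisfies
\begin{equation}\label{eq:bump}
  b|_X=\bu,\qquad \|b\|_{H^\sigma}\lesssim h^{1/2-\sigma}\|\bu\|_2 .
\end{equation}
For every integer $\sigma\ge0$, this follows by scaling, as the supports are
disjoint. In both estimates, the remaining values of $\sigma$ follow from the
interpolation inequality for Sobolev norms.

Let $\cK\colon(H^s)'\to\cH$ be the Riesz map, so that
$\cK\delta_x=\kappa(\cdot,x)$. For $s\le t\le2s$, we denote by $\cH^t$ the
Hilbert space of all $f\in\cH$ for which
\[
  \|f\|_{\cH^t}:=\|\cK^{-1}f\|_{(H^{2s-t})'}
  =\sup_{0\ne v\in\cH}\frac{(f,v)_\cH}{\|v\|_{H^{2s-t}}}<\infty .
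\]

\begin{remark}\label{rem:doubling}
The condition $f\in\cH^t$ is the hypothesis $\cK^{-1}f\in H^{t+2q}$ of
\cite[Corollary~7.3]{HR}. We always have $\cH^s=H^s$ with equivalent norms.
For $t>s$, the estimates in \cite{HR} are expressed through $\|f\|_{H^t}$ by
means of the \emph{doubling condition}
$\|\cK^{-1}f\|_{L^2}\lesssim\|f\|_{H^{2s}}$, compare \cite[(2.4)]{GHM}. If it
holds on $H^{2s}$, interpolation gives $\|f\|_{\cH^t}\lesssim\|f\|_{H^t}$ for
all $s\le t\le2s$. Our bounds in terms of $\|f\|_{\cH^t}$ do not need this
condition.
\end{remark}

\begin{lemma}\label{lem:exact}
For $s\le t\le2s$ and $f\in\cH^t$, there holds
\begin{equation}\label{eq:exact}
  \|f-f_J\|_\cH+h^{s-1/2}\|\bu\|_2\lesssim h^{t-s}\|f\|_{\cH^t}.
\end{equation}
In particular, $\lambda_{\min}(\bK)\ge c_0h^{2s-1}$ with $c_0>0$ independent
of $J$.
\end{lemma}

\begin{proof}
Orthogonality and \eqref{eq:zeros} give
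\[
  \|f-f_J\|_\cH^2=(f,f-f_J)_\cH\le\|f\|_{\cH^t}\|f-f_J\|_{H^{2s-t}}
  \lesssim h^{t-s}\|f\|_{\cH^t}\|f-f_J\|_\cH,
\]
which bounds the first term. With $b$ from \eqref{eq:bump}, we obtain
\[
  \|\bu\|_2^2=(f_J,b)_\cH
  \le\|f\|_{\cH^t}\|b\|_{H^{2s-t}}+\|f-f_J\|_\cH\|b\|_\cH
  \lesssim h^{1/2+t-2s}\|f\|_{\cH^t}\|\bu\|_2,
\]
which bounds the second. For the eigenvalue, take $t=s$ and
$f=\sum_xu_x\kappa(\cdot,x)$ with arbitrary $\bu$, so that
$\|f\|_\cH^2=\bu^T\bK\bu$.
\end{proof}

\section{Interpolets}\label{sec:interpolets}
We use the Deslauriers--Dubuc interpolets of even order $m\ge2$ on the
interval \cite{Donoho,VGH} and index them by grid points. With a fixed
coarsest level $j_0$, let $\nabla_{j_0}=X_{j_0+1}$ and
$\nabla_j=X_{j+1}\setminus X_j$ for $j>j_0$. For $J>j_0$, the grid $X$ is the
disjoint union of the $\nabla_j$ with $j_0\le j<J$. We set
$\psi_\lambda=\delta_\lambda$ for $\lambda\in\nabla_{j_0}$, and
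\[
  \psi_\lambda=\delta_\lambda-\sum_yp_{\lambda,y}\delta_y
  \qquad\text{for $\lambda\in\nabla_j$, $j>j_0$},
\]
where the $p_{\lambda,y}$ are the weights of polynomial interpolation from
the $m$ points $y\in X_j$ next to $\lambda$. In contrast to \cite{HR}, we omit
the factor $2^{-j/2}$. Let $S_\lambda=\supp\psi_\lambda$, let $\Omega_\lambda$
be its convex hull, and let $\widetilde\psi_\lambda$ be the interpolet at
$\lambda$. For $\lambda\in\nabla_j$, the construction has the following
properties.
\begin{enumerate}
\item[(P1)] The weights of $\psi_\lambda$ and the values of
  $\widetilde\psi_\lambda$ are uniformly bounded, and $|S_\lambda|\le m+1$.
  There is a constant $c\ge2^{j_0}$ such that
  $S_\lambda\cup\supp\widetilde\psi_\lambda$ lies in an interval of length
  $ch_j$.
\item[(P2)] If $j>j_0$, then $\psi_\lambda$ annihilates all polynomials of
  degree less than $m$. By Taylor's formula,
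  $|\langle v,\psi_\lambda\rangle|\lesssim h_j^m\sup_{\Omega_\lambda}|v^{(m)}|$.
\item[(P3)] The systems $\{\psi_\lambda\}$ and $\{\widetilde\psi_\lambda\}$
  are biorthogonal.
\end{enumerate}
We measure distances by $r_{\lambda,\lambda'}:=\dist(S_\lambda,S_{\lambda'})$.
Since $S_\lambda$ has at most $m+1$ points and $\nabla_{j'}$ is
$h_{j'}/2$-separated, (P1) implies for all $\lambda$, $j'$, and $R>0$ that
\begin{equation}\label{eq:count}
  \big|\{\lambda'\in\nabla_{j'}:r_{\lambda,\lambda'}\le R\}\big|
  \lesssim1+R/h_{j'}.
\end{equation}

Let $\bT$ be the matrix whose column $\lambda\in X$ contains the weights of
$\psi_\lambda$. It has $\mathcal{O}(N)$ nonzero entries, and (P3) says that
$\bT^{-T}=[\widetilde\psi_\lambda(x)]_{x,\lambda\in X}$. In interpolet
coordinates, the kernel matrix becomes
\[
  \bK^\psi=\bT^T\bK\bT=[K_{\lambda,\lambda'}]_{\lambda,\lambda'\in X},\qquad
  K_{\lambda,\lambda'}=\langle\cK\psi_{\lambda'},\psi_\lambda\rangle .
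\]

For the preconditioning, let $\widetilde\gamma$ be the Sobolev regularity of
the interpolets. If $\frac12<s<\min\{\widetilde\gamma,m\}$, the classical norm
equivalence \cite{Donoho,Cohen} states that
\begin{equation}\label{eq:normeq}
  v\mapsto\big[h_j^{1/2-s}\langle v,\psi_\lambda\rangle\big]_{\lambda\in\nabla_j,\,j\ge j_0}
  \quad\text{is an isomorphism of $H^s$ onto $\ell^2$}.
\end{equation}
As $\mathbf{v}^T\bK^\psi\mathbf{v}$ is the squared $\cH'$-norm of
$\sum_\lambda v_\lambda\psi_\lambda$, duality then yields
\begin{equation}\label{eq:precond}
  \mathbf{v}^T\mathbf{D}\bK^\psi\mathbf{D}\mathbf{v}\sim\|\mathbf{v}\|_2^2,
  \qquad \mathbf{D}=\operatorname{diag}\big(h_j^{1/2-s}\big)_{\lambda\in\nabla_j,\,j_0\le j<J}.
\end{equation}

\section{Decay of the matrix coefficients}\label{sec:decay}
From now on, we assume that $m>2s$ and that $\kappa$ is a standard kernel in
the following sense, which covers the Mat\'ern kernels.

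\begin{definition}
We call $\kappa$ a \emph{standard kernel} if it is of class $C^{2m}$ off the
diagonal and satisfies
$|\partial_x^\alpha\partial_y^m\kappa(x,y)|\lesssim|x-y|^{2s-1-\alpha-m}$ there
for $\alpha=0$ and $\alpha=m$.
\end{definition}

The next lemma is the usual vanishing moment estimate. It merges
\cite[Lemma~5.2 and Theorem~5.3]{HR} into one formula.

\begin{lemma}\label{lem:decay}
Let $\lambda\in\nabla_j$ and $\lambda'\in\nabla_{j'}$ with $j\le j'$, and
suppose that $r=r_{\lambda,\lambda'}>4ch_{j'}$. Then
\begin{equation}\label{eq:decay}
  |K_{\lambda,\lambda'}|\lesssim r^{2s-1}\Big(\frac{h_{j'}}r\Big)^m
  \min\Big\{1,\frac{h_j}r\Big\}^m
  \lesssim\frac{(h_jh_{j'})^m}{r^{2(m-s)-1}(r+h_j)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $r\le1\le ch_{j_0}$, we have $j'>j_0$. Every $x\in S_\lambda$ has
distance at least $r/2$ from $\Omega_{\lambda'}$. Applying (P2) to
$\kappa(x,\cdot)$ and summing over $x\in S_\lambda$ gives
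$|K_{\lambda,\lambda'}|\lesssim h_{j'}^mr^{2s-1-m}$. This is the first bound
if $r\le4ch_j$. Otherwise, $j>j_0$ and
$\dist(\Omega_\lambda,\Omega_{\lambda'})\ge r/2$, so that (P2) applies in both
variables and gives $|K_{\lambda,\lambda'}|\lesssim(h_jh_{j'})^mr^{2s-1-2m}$.
The second bound follows from $\min\{1,z\}^m\le4z^m/(1+z)^2$, which holds for
$z>0$ because $m\ge2$.
\end{proof}

\section{Matrix compression}\label{sec:compression}
Fix $0<d'<m-2s$ and set
\[
  \theta:=\frac{m+d'}{2(m-s)}\in\Big(\frac12,1\Big),\qquad
  w=w_{j,j'}:=\frac{h_jh_{j'}}{h^2}=2^{2J-j-j'}.
\]
Every sum over the levels will be of the form
\begin{equation}\label{eq:geom}
  \sum_{j,j'<J}w_{j,j'}^{-\eta}\le(2^\eta-1)^{-2},\qquad\eta>0 .
\end{equation}
For parameters $a\ge1$ and $a''\ge0$, we define
\begin{equation}\label{eq:parameters}
  \rho_{j,j'}:=ahw^\theta,\qquad
  B_{j,j'}:=\max\{ah_j,\,ah_{j'},\,\rho_{j,j'}\},\qquad
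  \epsilon_{j,j'}:=\frac{aa''h^{2s}w^{-d'}}{B_{j,j'}}.
\end{equation}
Note that $\epsilon_{j,j'}$ does not depend on $a$, and that
$\rho_{j,j'}\ge a\min\{h_j,h_{j'}\}$ since $\theta>\frac12$.

\begin{definition}\label{def:rule}
For $\lambda\in\nabla_j$ and $\lambda'\in\nabla_{j'}$, the coefficient
$K_{\lambda,\lambda'}$ is \emph{negligible} if
$r_{\lambda,\lambda'}>\rho_{j,j'}$ or $|K_{\lambda,\lambda'}|\le\epsilon_{j,j'}$.
The compressed matrix $\bK^{\psi,\epsilon}$ is obtained from $\bK^\psi$ by
setting all negligible coefficients to zero.
\end{definition}

The first condition is the a-priori rule \eqref{eq:intro}. The second is the
a-posteriori compression, which may be switched off by taking $a''=0$.

\begin{lemma}\label{lem:count}
There are $\mathcal{O}(aN)$ pairs $(\lambda,\lambda')$ with
$r_{\lambda,\lambda'}\le\rho_{j,j'}$.
\end{lemma}

\begin{proof}
Let $j\le j'$. By \eqref{eq:count}, each of the $\mathcal{O}(1/h_j)$ indices
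$\lambda\in\nabla_j$ has $\mathcal{O}(\rho_{j,j'}/h_{j'})$ partners in
$\nabla_{j'}$. Since $\rho_{j,j'}/(h_jh_{j'})=ah^{-1}w^{\theta-1}$, the claim
follows from \eqref{eq:geom}.
\end{proof}

We now return to the nodal basis. Deleting a set $\mathcal{N}$ of coefficients
turns $\bK^\psi$ into $\bT^T(\bK-\bE)\bT$, where, by the formula for
$\bT^{-T}$,
\begin{equation}\label{eq:E}
  E_{x,y}=\sum_{(\lambda,\lambda')\in\mathcal{N}}K_{\lambda,\lambda'}\,
  \widetilde\psi_\lambda(x)\widetilde\psi_{\lambda'}(y),\qquad x,y\in X .
\end{equation}

\begin{lemma}\label{lem:consistency}
If $a\ge4c$ and $\mathcal{N}$ is any symmetric set of negligible coefficients,
then
\[
  \|\bE\|_2\lesssim\big(a^{-2(m-s)}+aa''\big)\,h^{2s-1}.
\]
\end{lemma}

\begin{proof}
Put $p_R(z):=R/(R+|z|)^2$. Consider a nonzero term in \eqref{eq:E}, say with
levels $j\le j'$, and drop the indices of $r$, $\rho$, and $B$. By (P1), we
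have $|x-y|\lesssim r+h_j$. If $r>\rho$, then $\rho+|x-y|\lesssim r+h_j$, and
\eqref{eq:decay} together with $2(m-s)>1$ gives
\[
  |K_{\lambda,\lambda'}|\lesssim\frac{(h_jh_{j'})^m}{\rho^{2(m-s)}}\,p_\rho(x-y)
  =a^{-2(m-s)}h^{2s}w^{-d'}p_\rho(x-y).
\]
If $r\le\rho$, then $|x-y|\lesssim B$ and
\[
  |K_{\lambda,\lambda'}|\le\epsilon_{j,j'}\lesssim aa''h^{2s}w^{-d'}p_B(x-y).
\]
For given $x$ and $y$, each pair of levels contributes $\mathcal{O}(1)$
nonzero terms to \eqref{eq:E}. Moreover,
$\sum_{y\in X}p_R(x-y)\le R^{-1}+h^{-1}\int_{\mathbb{R}}p_R\le3/h$ for
$R\ge h$. Hence,
\[
  \sum_{y\in X}|E_{x,y}|\lesssim\big(a^{-2(m-s)}+aa''\big)h^{2s-1}
  \sum_{j,j'<J}w_{j,j'}^{-d'} .
\]
The last sum is bounded by \eqref{eq:geom}, and the spectral norm of a
symmetric matrix is at most its largest absolute row sum.
\end{proof}

\section{Convergence}\label{sec:convergence}
The remaining step does not involve wavelets. Recall the constant $c_0$ from
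Lemma~\ref{lem:exact}.

\begin{lemma}\label{lem:perturb}
Let $\bE$ be symmetric with $\|\bE\|_2\le\frac12c_0h^{2s-1}$. Then
$\frac12\bK\le\bK-\bE\le\frac32\bK$. If $f\in\cH^t$ with $s\le t\le2s$ and
$(\bK-\bE)\bu^\epsilon=\mathbf{f}$, then
$f_J^\epsilon:=\sum_{x\in X}u^\epsilon_x\kappa(\cdot,x)$ satisfies
$\|f-f_J^\epsilon\|_{L^2}\lesssim h^t\|f\|_{\cH^t}$.
\end{lemma}

\begin{proof}
The first claim holds as $\|\bE\|_2\le\frac12\lambda_{\min}(\bK)$. For the
same reason, the identity $\bK(\bu^\epsilon-\bu)=\bE\bu^\epsilon$ implies
$\|\bu^\epsilon\|_2\le2\|\bu\|_2$. Given $v\in L^2$, put $g=\cK v$, so that
$\|g\|_{\cH^{2s}}=\|v\|_{L^2}$, and let $\mathbf{z}$ be the coefficient vector
of the interpolant $g_J$. By orthogonality,
\[
  (f-f_J^\epsilon,v)_{L^2}
  =(f-f_J,g)_\cH+(f_J-f_J^\epsilon,g_J)_\cH
  =(f-f_J,g-g_J)_\cH-\mathbf{z}^T\bE\bu^\epsilon .
\]
Applying \eqref{eq:exact} to $f$ and to $g$, we arrive at
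\begin{align*}
  |(f-f_J^\epsilon,v)_{L^2}|
  &\lesssim\big(\|f-f_J\|_\cH+h^{s-1/2}\|\bu\|_2\big)
  \big(\|g-g_J\|_\cH+h^{s-1/2}\|\mathbf{z}\|_2\big)\\
  &\lesssim h^{t-s}\|f\|_{\cH^t}\,h^s\|v\|_{L^2}.\qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\kappa$ be a standard kernel with $\cH\cong H^s([0,1])$, where
$1<2s<m$, and let $0<d'<m-2s$. There are $a_0,a_0''>0$ such that the following
holds for all $a\ge a_0$, $0\le a''\le a_0''$, and $J>j_0$.
\begin{enumerate}
\item[(i)] The matrix $\bK^{\psi,\epsilon}$ of Definition~\ref{def:rule} has
  $\mathcal{O}(aN)$ nonzero coefficients and can be assembled with
  $\mathcal{O}(aN)$ operations and kernel evaluations.
\item[(ii)] It is positive definite, with
  $\frac12\bK^\psi\le\bK^{\psi,\epsilon}\le\frac32\bK^\psi$. If
  $\widetilde\gamma>s$, then
  $\operatorname{cond}_2(\mathbf{D}\bK^{\psi,\epsilon}\mathbf{D})\lesssim1$.
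\item[(iii)] Let $f\in\cH^t$ with $s\le t\le2s$, let
  $\bK^{\psi,\epsilon}\bu^{\psi,\epsilon}=\bT^T\mathbf{f}$, and put
  $f_J^\epsilon=\sum_\lambda u_\lambda^{\psi,\epsilon}\cK\psi_\lambda$. Then
  \begin{equation}\label{eq:main}
    \|f-f_J^\epsilon\|_{L^2}\lesssim2^{-Jt}\|f\|_{\cH^t}.
  \end{equation}
  If $t=s$ or the doubling condition holds, $\cH^t$ may be replaced by $H^t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The count in (i) is Lemma~\ref{lem:count}. The partners of $\lambda$ on a
given level lie in at most $m+1$ known intervals, and each coefficient
combines at most $(m+1)^2$ values of $\kappa$. This gives the cost of the
assembly.

Choose first $a_0\ge4c$ and then $a_0''$ such that Lemma~\ref{lem:consistency}
yields $\|\bE\|_2\le\frac12c_0h^{2s-1}$. A coefficient that is negligible for
$(a,a'')$ is also negligible for $(a_0,a_0'')$. Hence,
Lemma~\ref{lem:perturb} applies to $\bK^{\psi,\epsilon}=\bT^T(\bK-\bE)\bT$.
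Its first claim and \eqref{eq:precond} give (ii). Its second claim with
$\bu^\epsilon=\bT\bu^{\psi,\epsilon}$ and Remark~\ref{rem:doubling} give (iii).
\end{proof}

For $\widetilde\gamma>s$ and fixed $a$, the preconditioned conjugate gradient
method therefore reduces the algebraic error by any fixed factor in
$\mathcal{O}(N)$ operations. This is the sense in which the solver has linear
complexity.

\section{Multivariate setting}\label{sec:sparse}
Let $\Pi_j$ be the linear map $f\mapsto f_j^\epsilon$ on level $j$, where the
exact interpolant is used for $0\le j\le j_0$. On $[0,1]^n$, we consider the
product kernel $\prod_i\kappa(x_i,y_i)$. Solving the Kronecker product of the
compressed systems on the grid $X_{j_1}\times\dots\times X_{j_n}$ yields
$(\Pi_{j_1}\otimes\dots\otimes\Pi_{j_n})f$. The combination technique forms
\[
  \hat f_J^\epsilon=\sum_{J-n<|\bj|\le J}c_{\bj}\,
  (\Pi_{j_1}\otimes\dots\otimes\Pi_{j_n})f,\qquad
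  c_{\bj}=\sum_{\substack{\boldsymbol{e}\in\{0,1\}^n\\|\bj+\boldsymbol{e}|\le J}}
  (-1)^{|\boldsymbol{e}|},
\]
where $\bj\in\mathbb{N}_0^n$ and $|\bj|=j_1+\dots+j_n$. Its error follows from
Smolyak's argument \cite{Smolyak}, as in \cite{GHM,HR}.

\begin{theorem}\label{th:sparse}
Under the assumptions of Theorem~\ref{th:main}, let $s\le t\le2s$ and
$f\in\cH^t_{\mathrm{mix}}:=\cH^t\otimes\dots\otimes\cH^t$. Then, for $J\ge1$
and with a constant depending on $n$,
\[
  \|f-\hat f_J^\epsilon\|_{L^2([0,1]^n)}\lesssim
  2^{-Jt}J^{n-1}\|f\|_{\cH^t_{\mathrm{mix}}}.
\]
If $t=s$ or the doubling condition holds, $\cH^t_{\mathrm{mix}}$ may be
replaced by $H^t_{\mathrm{mix}}([0,1]^n)$.
\end{theorem}

\begin{proof}
Put $\Delta_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$, and
$\Delta_{\bj}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_n}$. Expanding these
products shows that $\hat f_J^\epsilon=\sum_{|\bj|\le J}\Delta_{\bj}f$. By
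\eqref{eq:main}, the operators $\Delta_j\colon\cH^t\to L^2$ have norm
$\mathcal{O}(2^{-jt})$ and sum to the embedding. Operator norms multiply under
Hilbert tensor products, so that $f=\sum_{\bj}\Delta_{\bj}f$ and
\[
  \|f-\hat f_J^\epsilon\|_{L^2}\le\sum_{|\bj|>J}\|\Delta_{\bj}f\|_{L^2}
  \lesssim\sum_{k>J}k^{n-1}2^{-kt}\|f\|_{\cH^t_{\mathrm{mix}}}
  \lesssim2^{-Jt}J^{n-1}\|f\|_{\cH^t_{\mathrm{mix}}}.
\]
The last assertion follows by tensorizing the embedding $H^t\subset\cH^t$.
\end{proof}

\section{The second compression}\label{sec:second}
We finally turn to the rule \cite[(6.1)--(6.4)]{HR}. Let $\mu=m-2s$ and
$a,a'>1$. In our notation, and for $j\le j'$, this rule deletes
$K_{\lambda,\lambda'}$ and $K_{\lambda',\lambda}$ in each of the following
cases:
\begin{enumerate}
\item[(R1)] $j>j_0$ and $\dist(\Omega_\lambda,\Omega_{\lambda'})>B_{j,j'}$;
\item[(R2)] $j<j'$, $\dist(\Omega_\lambda,\Omega_{\lambda'})\le ah_j$, and
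  $\dist(S_\lambda,\Omega_{\lambda'})>B'_{j,j'}$, where
  \[
    B'_{j,j'}:=a'h\big(w^{d'}(h_{j'}/h)^m\big)^{1/\mu}\ge a'h_{j'};
  \]
\item[(R3)] $|K_{\lambda,\lambda'}|\le\epsilon_{j,j'}$.
\end{enumerate}
Here, we have taken $a$ for the unspecified constant in the second line of
\cite[(6.1)]{HR}. The threshold $\epsilon_{j,j'}$ is that of \cite[(6.4)]{HR}
divided by the normalization factor $(h_jh_{j'})^{1/2}$. A different
normalization of the coarsest level only affects constants.

\begin{theorem}\label{th:original}
Let $\kappa$, $m$, and $d'$ be as in Theorem~\ref{th:main}. The rule
{\rm(R1)--(R3)} retains $\mathcal{O}(N)$ coefficients, with a constant
depending on $a$ and $a'$. If $d'>\mu/(2\mu+1)$, then
Theorem~\ref{th:main}\,{\rm(ii),\,(iii)} and Theorem~\ref{th:sparse} hold for
this rule, provided that $a,a'$ are sufficiently large and $a''$ is
sufficiently small.
\end{theorem}

\begin{proof}
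The coarsest level accounts for $\mathcal{O}(N)$ coefficients, so consider a
retained coefficient with $j_0<j\le j'$. If $h_j\le hw^\theta$, then (R1) gives
$r\le(a+2c)hw^\theta$. Otherwise, we have $j<j'$, $B_{j,j'}=ah_j$, and
$h_{j'}/h<w^{1-\theta}$. Since $d'+m(1-\theta)=\theta\mu$, (R1) and (R2) give
$r\le(1+c)B'_{j,j'}\le(1+c)a'hw^\theta$. Thus, Lemma~\ref{lem:count} applies
with a larger value of $a$.

Coefficients deleted by (R1) or (R3) are negligible. By
Lemma~\ref{lem:consistency}, they contribute at most $\frac14c_0h^{2s-1}$ to
$\|\bE\|_2$ if $a$ is large and $a''$ is small. Let $\mathbf{F}$ be the
contribution to \eqref{eq:E} of the other deleted coefficients in a block
$j<j'$. They satisfy $r>B':=B'_{j,j'}$, and for $a'\ge4c$
Lemma~\ref{lem:decay} gives $|K_{\lambda,\lambda'}|\lesssim h_{j'}^mr^{-1-\mu}$.
We sum over the shells $2^kB'<r\le2^{k+1}B'$ by means of \eqref{eq:count} and
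use $\sum_{x\in X}|\widetilde\psi_\lambda(x)|\lesssim h_j/h$ on level $j$. The
absolute row and column sums of $\mathbf{F}$ are then bounded, up to
constants, by
\[
  h^{-1}h_{j'}^m(B')^{-\mu}\qquad\text{and}\qquad
  h^{-1}h_{j'}^m(B')^{-\mu}(1+h_j/B'),
\]
respectively. Now $h_{j'}^m(B')^{-\mu}=(a')^{-\mu}h^{2s}w^{-d'}$ and
$h_j/B'\le w^{1-d'/\mu}$, so that
\[
  \|\mathbf{F}\|_2\le\big(\|\mathbf{F}\|_1\|\mathbf{F}\|_\infty\big)^{1/2}
  \lesssim(a')^{-\mu}h^{2s-1}w^{-d'+(1-d'/\mu)/2}.
\]
The exponent of $w$ is negative precisely if $d'>\mu/(2\mu+1)$. By
\eqref{eq:geom}, these blocks and their transposes then contribute at most
$\frac14c_0h^{2s-1}$ for large $a'$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

The factor $1+h_j/B'$ is absent from the block estimates of \cite{DHS}, to
which \cite[Lemma~6.2]{HR} refers. There, the coarse wavelet is a function,
whereas here its mass is concentrated in finitely many points. The next
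result shows that the loss is real, so that \cite[Theorem~7.1]{HR} does not
hold for all $0<d'<\mu$.

\begin{theorem}\label{th:counter}
Let $m=2$, and let $\kappa$ be a Mat\'ern kernel of smoothness
$0<\nu<\frac12$, so that $s=\nu+\frac12$. Fix $0<d'<\mu/(2\mu+1)$ and any
$a,a'>1$, $a''\ge0$. For all large $J$ for which {\rm(R1)--(R3)} yields an
invertible matrix, there is $0\ne f\in H^s$ with
\[
  \|f-f_J^\epsilon\|_{L^2}\gtrsim2^{\eta J}\,2^{-Js}\|f\|_{H^s},\qquad
  \eta=\frac12-\frac{d'(2\mu+1)}{2\mu}>0 .
\]
Here, constants may depend on $a,a',a''$.
\end{theorem}

\begin{proof}
We have $\kappa(x,y)=k(|x-y|)$, where $k(z)=k_1(z^2)-z^{2\nu}k_2(z^2)$ with
entire functions $k_1,k_2$ and $k_2(0)>0$. Hence, $k$ is H\"older continuous of
order $2s-1$, and $k''(z)\sim z^{-1-\mu}$ for small $z>0$. The
$\widetilde\psi_\lambda$ are hat functions, and $\widetilde\gamma=\frac32$. With
$\xi=2^{-j_0-2}$, we have $\psi_0=\delta_0$ on level $j_0$ and
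$\psi_\xi=\delta_\xi-\frac12(\delta_0+\delta_{2\xi})$ on level $j_0+1$. We
select the finest wavelets which lie between the radii of these two levels,
\[
  W:=\{\lambda'\in\nabla_{J-1}:B'_{j_0+1,J-1}<\lambda'-h\le B'_{j_0,J-1}\}.
\]
The radii are of order $h^{1-d'/\mu}$ and have the ratio $2^{d'/\mu}>1$. Thus,
$M:=|W|\sim h^{-d'/\mu}$, and the points of $W$ are of order $Mh\to0$. Define
\[
  G:=\sum_{\lambda'\in W}\cK\psi_{\lambda'},\qquad
  e_\lambda:=\sum_{\substack{\lambda'\in W\\K_{\lambda,\lambda'}\text{ deleted}}}
  K_{\lambda,\lambda'},\qquad
  g:=\sum_{\lambda\in X}e_\lambda\widetilde\psi_\lambda,\qquad f:=G-g .
\]
By (P3), the indicator vector of $W$ solves the compressed system for $f$.
Therefore, $f_J^\epsilon=G$ and $f-f_J^\epsilon=-g$.

We first bound $g$ from below. For $\lambda'\in W$, there is
$\zeta\in\Omega_{\lambda'}$ such that
\[
  -K_{0,\lambda'}=\tfrac12h^2k''(\zeta)\sim h^2(Mh)^{-1-\mu}
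  =h^{2s}M^{-\mu}(Mh)^{-1}.
\]
For large $J$, this exceeds $\epsilon_{j_0,J-1}\lesssim h^{2s}M^{-\mu}$. By the
choice of $W$, all $K_{0,\lambda'}$ are thus retained, whereas (R2) deletes all
$K_{\xi,\lambda'}$. It follows that
\[
  e_0=0,\qquad
  e_\xi=\langle G,\psi_\xi\rangle=-\tfrac12G(0)+\mathcal{O}(Mh^2),\qquad
  |G(0)|\sim Mh^2(Mh)^{-1-\mu}.
\]
All other hat functions which do not vanish on $[\xi,2\xi]$ have
$\lambda\in(\xi,2\xi]$. For these, Lemma~\ref{lem:decay} gives
$|e_\lambda|\lesssim Mh^2h_j^2$ on level $j$. Hence,
$g=-\frac12G(0)\widetilde\psi_\xi+\mathcal{O}(Mh^2)$ on $[\xi,2\xi]$, and
$Mh\to0$ implies
\begin{equation}\label{eq:lower}
  \|g\|_{L^2}\gtrsim|G(0)|\sim h^{2s-1}M^{-\mu}.
\end{equation}

Next, we bound $f$ from above. For $\lambda'\in\nabla_{J-1}$ and any
$\lambda$, Lemma~\ref{lem:decay} and the H\"older continuity of $k$ give
$|K_{\lambda,\lambda'}|\lesssim h^{2s-1}(1+r_{\lambda,\lambda'}/h)^{-1-\mu}$.
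By \eqref{eq:count}, each block $(j,J-1)$ of the matrix
$[|K_{\lambda,\lambda'}|]$ has row and column sums, and hence spectral norm,
$\mathcal{O}(h^{2s-1})$. We conclude that $\|G\|_\cH^2\lesssim Mh^{2s-1}$ and
$\sum_{\lambda\in\nabla_j}e_\lambda^2\lesssim Mh^{4s-2}$. By \eqref{eq:normeq},
the latter yields $\|g\|_{H^s}^2\lesssim Mh^{2s-1}$. Together with
\eqref{eq:lower}, we obtain
\[
  \frac{\|f-f_J^\epsilon\|_{L^2}}{h^s\|f\|_{H^s}}
  \gtrsim h^{-1/2}M^{-\mu-1/2}\sim h^{-\eta}.\qedhere
\]
\end{proof}

The construction requires $h^{-d'/\mu}$ to be large. It is therefore not in
conflict with the experiments in \cite{HR}, where $d'=10^{-3}$ and this
quantity stays close to $1$.

\section{Conclusion}\label{sec:conclusion}
For standard kernels that generate $H^s([0,1])$ and interpolets with more than
$2s$ vanishing moments, one cut-off radius, applied to the finite supports of
the wavelets, leaves $\mathcal{O}(N)$ coefficients. The error committed lies
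below the smallest eigenvalue of the kernel matrix. This single bound transfers
the definiteness, the preconditioners, and the above convergence rates from
the exact problem to the compressed one. A separate second compression is not
needed. If the one of \cite{HR} is used, then $d'>\mu/(2\mu+1)$ is sufficient,
and for $m=2$ this bound cannot be lowered.

\begin{thebibliography}{99}
\bibitem{ALT} R.~Arcang\'eli, M.~C. L\'opez de Silanes, and J.~J. Torrens.
An extension of a bound for functions in Sobolev spaces, with applications to
$(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.} 107 (2007),
181--211.

\bibitem{AKMW} S.~Avesani, R.~Kempf, M.~Multerer, and H.~Wendland. Multiscale
scattered data analysis in samplet coordinates. arXiv:2409.14791, 2024.

\bibitem{BCR} G.~Beylkin, R.~Coifman, and V.~Rokhlin. Fast wavelet transforms
and numerical algorithms~I. \emph{Comm. Pure Appl. Math.} 44 (1991), 141--183.

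\bibitem{Cohen} A.~Cohen. \emph{Numerical Analysis of Wavelet Methods}.
North-Holland, Amsterdam, 2003.

\bibitem{DHS} W.~Dahmen, H.~Harbrecht, and R.~Schneider. Compression techniques
for boundary integral equations. Asymptotically optimal complexity estimates.
\emph{SIAM J. Numer. Anal.} 43 (2006), 2251--2271.

\bibitem{DK} W.~Dahmen and A.~Kunoth. Multilevel preconditioning.
\emph{Numer. Math.} 63 (1992), 315--344.

\bibitem{VGH} J.~M. de Villiers, K.~M. Goosen, and B.~M. Herbst.
Dubuc--Deslauriers subdivision for finite sequences and interpolation wavelets
on an interval. \emph{SIAM J. Math. Anal.} 35 (2003), 423--452.

\bibitem{Donoho} D.~L. Donoho. Interpolating wavelet transforms. Technical
report, Department of Statistics, Stanford University, 1992.

\bibitem{GHM} M.~Griebel, H.~Harbrecht, and M.~Multerer. Kernel interpolation
on generalized sparse grids. arXiv:2505.12282, 2025.

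\bibitem{HM} H.~Harbrecht and M.~Multerer. Samplets: Construction and scattered
data compression. \emph{J. Comput. Phys.} 471 (2022), 111616.

\bibitem{HR} H.~Harbrecht and L.~A. Rosi. Optimal compression of kernel
matrices by interpolets with application to high-dimensional approximation.
arXiv:2608.22560, 2026.

\bibitem{KSW} T.~Karvonen, G.~Santin, and T.~Wenzel. General superconvergence
for kernel-based approximation. arXiv:2505.11435, 2025.

\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland. Sobolev bounds on
functions with scattered zeros, with applications to radial basis function
surface fitting. \emph{Math. Comp.} 74 (2005), 743--763.

\bibitem{Schaback95} R.~Schaback. Error estimates and condition numbers for
radial basis function interpolation. \emph{Adv. Comput. Math.} 3 (1995),
251--264.

\bibitem{Schaback99} R.~Schaback. Improved error bounds for scattered data
interpolation by radial basis functions. \emph{Math. Comp.} 68 (1999),
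201--216.

\bibitem{Schneider} R.~Schneider. \emph{Multiskalen- und
Wavelet-Matrixkompression}. Teubner, Stuttgart, 1998.

\bibitem{SK} I.~H. Sloan and V.~Kaarnioja. Doubling the rate: improved error
bounds for orthogonal projection with application to interpolation.
arXiv:2308.06052, 2023.

\bibitem{Smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for
tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4
(1963), 240--243.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge
University Press, Cambridge, 2005.

\bibitem{WR} H.~Wendland and C.~Rieger. Approximate interpolation with
applications to selecting smoothing parameters. \emph{Numer. Math.} 101 (2005),
729--748.
\end{thebibliography}
\end{document}
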